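\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\IM}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\J}{\mathcal J}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\Z}{\mathbb Z}

\begin{document}

\title{Strong stabilization within $n-1$ states of the minimum order, by rounding real powers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A plant with the parity interlacing property can be stabilized by a stable controller, but the order needed is not bounded by any function of the plant order. We determine that order up to a sharp additive constant. The starting point is the method of Faruqi and Chatterjee, in which a design with real exponents is converted into one with integer exponents. Their existence theorem concerns single-input single-output (SISO) plants of relative degree below three, assumes that a certain matrix is invertible, and gives no bound on the integers. We treat every proper real rational plant of McMillan degree $n\ge1$ with the parity interlacing property, whether SISO or multivariable. Let $\rho$ be the infimum of the controller order when exponents may be real. We prove that the least order $\nu$ of an actual stable stabilizing controller satisfies
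$$\rho\le\nu\le\lfloor\rho\rfloor+n-1 .$$
For every $n\ge2$ and every non-integer $\rho>0$, both extreme integer values occur. The number $\rho$ is the value of a convex program if the unstable blocking zeros are real, and the least of finitely many such values otherwise. The proof rounds the phase of the real-power design to within a right angle, and then restores the interpolation conditions with a positive real factor. We also give $\rho$ in closed form when there are just two finite unstable blocking zeros, both off the imaginary axis.\\

\noindent\textbf{Keywords}: strong stabilization, controller order, unit interpolation, convex relaxation
\end{abstract}

\section{Introduction}

A linear time-invariant plant is \emph{strongly} stabilized when the controller that stabilizes it is itself stable. Youla, Bongiorno and Lu \cite{YBL} showed that this can be done exactly when the plant has the following property.

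\begin{dfn}{\em
By RHP we mean the closed right half plane together with $\infty$. A \emph{blocking zero} of a plant $P$ is a point where every entry of $P$ vanishes; its multiplicity is the least order of vanishing among the entries. For a SISO plant these are the ordinary zeros. The plant has the \emph{parity interlacing property} (PIP) if any two real RHP blocking zeros, $\infty$ included, are separated by an even number of real poles, counted with McMillan multiplicity.}
\end{dfn}

The PIP says nothing about how many states the controller needs. Smith and Sondergeld \cite{SS} showed that no bound in terms of the plant order exists. The classical constructions \cite{YBL,Vid} satisfy one interpolation condition at a time. Dorato, Park and Li \cite{DPL} use an integer power of a positive real interpolant, so their degree estimate is a product of that power and the degree of the interpolant. Y\"ucesoy and \"Ozbay \cite{YO} develop a related Nevanlinna--Pick design. Ohta, Maeda and Kodama \cite{OMK} study bounds on the norm and degree of interpolating units, and Blondel and Rupp \cite{BR} bound the degree from below using the values at two points. G\"unde\c{s} and \"Ozbay \cite{GO} give explicit controllers for plants with restricted RHP zeros. For multivariable plants, even deciding whether order zero suffices is NP-hard \cite{Lof}. To our knowledge, no earlier result gives, for general plants, upper and lower bounds whose difference is bounded in terms of the plant order alone.

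Faruqi and Chatterjee \cite{FC} proposed a method that they call \emph{real to integers} (RTI). They solve the interpolation problem with a product of factors $((s+a)/(s+b))^m$, where $a,b>0$ and $m$ is real, and then move the $a$'s and $b$'s until the $m$'s become integers. Their main theorem (\cite{FC}, Theorem 2) states that, if a certain matrix is invertible, sufficiently large integer exponents can be reached. Smaller exponents are sought by numerical search, and relative degrees of three or more are left open.

In this paper we show that real exponents contain nearly all the information about the minimum order. For a plant of McMillan degree $n\ge1$ with the PIP, we define a \emph{real order} $\rho(P)$ and prove that the least order $\nu(P)$ among \emph{all} stable stabilizing controllers obeys
\begin{equation}\label{main}
\rho(P)\le\nu(P)\le\lfloor\rho(P)\rfloor+n-1
\end{equation}
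(Theorem \ref{tmain}). Any relative degree is allowed, as are repeated zeros, zeros on the imaginary axis, and any number of inputs and outputs. The loss $n-1$ stays fixed however large $\nu(P)$ is, and it cannot be reduced (Theorem \ref{tsharp}).

The controllers behind Eq.\ (\ref{main}) use complex parameters in conjugate pairs. If one keeps the positive parameters of \cite{FC}, Theorem \ref{treal} still removes the invertibility and relative degree assumptions and bounds the integers, at the price of a few extra factors. Example \ref{exexp} shows, however, that real parameters can require exponentially more states than are necessary.

Several ingredients are borrowed. The use of real exponents, and of the sum of their absolute values as an objective, comes from \cite{FC}. Positive real interpolation was used for this problem in \cite{DPL}. That the search for a positive real multiplier is convex is familiar from robust control \cite{ADKKM,RM}. Theorem \ref{treal} uses Markov's argument for the bounded moment problem \cite{KN}, and the multivariable step begins with the cyclicity device of \cite{BP}. The main new step is Theorem \ref{tround}, which bounds the degree of the multiplier by the real order.

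\section{Motivation for the approach}

We begin with a plant for which \cite{FC} reports a design of degree 14.

\begin{ex}\label{exmot}{\em
Let $P=(s-2)^2/\chi$ with $\chi=(s+6)(s-3)(s-4)$. A controller $x/y$ gives the closed-loop polynomial $\varphi=\chi y+(s-2)^2x$. Hence $\varphi/y$ and $\chi$ agree to first order at $s=2$. Write the roots of $\varphi$ as $-\lambda_j$ and those of $y$ as $-\mu_j$. Logarithmic differentiation gives
\begin{equation}\label{mot}
\sum_j\RE\frac1{2+\lambda_j}-\sum_j\RE\frac1{2+\mu_j}=\frac{\chi'(2)}{\chi(2)}=-\frac{11}8 .
\end{equation}
For a strongly stabilizing controller every summand lies in $(0,\frac12)$. So $y$ has more than $11/4$ roots.}
\end{ex}

This argument never uses the fact that multiplicities are integers. It is really a lower bound for a relaxed problem in which roots carry real weights. We shall see that $11/4$ is the exact value of that problem, so that Eq.\ (\ref{main}) guarantees a controller of order at most 4.

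Rounding the weights one by one destroys the interpolation conditions, and it is not clear what the repair would cost. There is one kind of error, however, whose repair is always cheap. If the error factor has phase strictly between $-\pi/2$ and $\pi/2$, then $d$ interpolation conditions can be restored with degree $d-1$. It is therefore enough to follow the \emph{phase} of the real-power design to within a right angle. We will show that this can be done with no increase in order at all.

\section{Background theory}

The facts in this section are standard; see \cite{Vid} for the control theory.

Let $P$ be a proper real rational matrix of McMillan degree $n\ge1$, with monic characteristic polynomial $\chi$. A nonzero polynomial is \emph{Hurwitz} if it has no finite RHP root. Let $C$ be a proper real rational controller of order (McMillan degree) $k$, with characteristic polynomial $y$. It is stable if $y$ is Hurwitz. It stabilizes $P$ if and only if the polynomial
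\begin{equation}\label{cl}
\varphi=\chi\,y\,\det(I+PC)
\end{equation}
is Hurwitz of degree exactly $n+k$.

Let $b$ be the monic polynomial whose roots are the finite blocking zeros, and let $r\ge0$ be the multiplicity of the blocking zero at $\infty$. For a SISO plant, $r$ is the relative degree. Put
$$\beta=\deg b+r,\qquad e=n-\beta .$$
The matrix $\chi P/b$ is polynomial, and the largest degree of its entries is $e$. Thus $e\ge0$, and $e=0$ for SISO plants.

Write $b=b_+b_-$, where $b_+$ is monic and carries the RHP roots. Let $Z$ be the list of RHP blocking zeros, and let $d=\deg b_++r$ be its length. For functions analytic near $Z$, we write
$$f\equiv g$$
if $f-g$ vanishes on $Z$, multiplicities included. At $\infty$ the local coordinate is $1/s$. The functions with $f(\bar s)=\overline{f(s)}$, taken modulo $\equiv$, form a real vector space $\J$ of dimension $d$. Finally, set
$$D(s)=\frac{\chi(s)}{(s+1)^n}.$$
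This function does not vanish on $Z$. The PIP says precisely that $D$ has the same sign at all real points of $Z$.

We use the following form of the theorem of Pick and Carath\'eodory--Fej\'er (see \cite{Sar}). \emph{Among the bounded analytic functions on a disc with prescribed data at $d\ge1$ interior points, counted with multiplicity, exactly one has least supremum norm. It is a constant times a Blaschke product of degree at most $d-1$.}

\begin{lemma}\label{lpick}{\em
Let $d\ge1$. Suppose that $F$ is analytic near the RHP, $F(\bar s)=\overline{F(s)}$, and $\RE F>0$ on the RHP. Then $F\equiv p_1/q_1$ for some real Hurwitz polynomials $p_1,q_1$ of equal degree, at most $d-1$.}
\end{lemma}

\pf The variable $w=(s-1)/(s+1)$ maps the RHP onto $|w|\le1$. By compactness, $F$ is analytic with positive real part on a slightly larger closed disc. All points of $Z$ are interior to that disc, and $S=(F-1)/(F+1)$ has norm less than one on it.

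Let $S_1\equiv S$ be the interpolant of least norm on the larger disc. It is rational of degree at most $d-1$, and its norm is less than one. By uniqueness it commutes with conjugation. Then $(1+S_1)/(1-S_1)\equiv F$ is real rational of degree at most $d-1$, with no zero or pole in the RHP, $\infty$ included. $\blacksquare$

\medskip
The next lemma converts a pair of polynomials into a controller.

\begin{lemma}\label{lctrl}{\em
Let $y$ and $\varphi$ be real Hurwitz polynomials of degrees $k$ and $k+n$. Suppose that $\varphi-\chi y=bR$ for a polynomial $R$ of degree at most $k+e$. Then $\nu(P)\le\max(k,e-1)$.}
\end{lemma}

\pf For a SISO plant, $P=c\,b/\chi$ with $c$ constant, and we take $C=R/(cy)$. This is proper and stable, and $\chi y(1+PC)=\varphi$. Any cancellation in $C$ only removes a common factor of $y$ and $\varphi$. The multivariable case is proved in Appendix \ref{app}. $\blacksquare$

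\section{New theory}

We first define the relaxed problem and show that it is feasible. We then round its solutions, show how to compute its value, and prove that the resulting bounds are sharp.

\subsection{The form of $U(s)$}

\begin{dfn}\label{dU}{\em
A \emph{real-power unit} is a finite product
\begin{equation}\label{U}
U(s)=c\prod_j\left(\frac{s+\lambda_j}{s+1}\right)^{m_j},\qquad \RE\lambda_j>0,\qquad\sum_jm_j=n .
\end{equation}
Here $c\ne0$ and the $m_j$ are real, non-real $\lambda_j$ occur in conjugate pairs with equal exponents, and principal powers are used. The \emph{cost} of the product is
$$\kappa(U)=\sum_j\max(-m_j,0)=\tfrac12\Big(\sum_j|m_j|-n\Big).$$
The \emph{real order} of the plant is
$$\rho(P)=\inf\{\kappa(U):U\equiv D\}.$$}
\end{dfn}

Such a $U$ is analytic and nonzero near the RHP. If the exponents are integers, then $(s+1)^nU$ is a ratio of Hurwitz polynomials whose denominator has degree $\kappa(U)$. The products used in \cite{FC} are of the form (\ref{U}), because the factor with $\lambda_j=1$ is trivial and its exponent can be used to make the sum equal to $n$.

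Taking logarithms makes the interpolation conditions linear in the exponents. Put
$$\ell_\lambda(s)=\frac12\log\frac{s+\lambda}{s+1}+\frac12\log\frac{s+\bar\lambda}{s+1},\qquad
\G=\{g\in\J:\ e^g\equiv D\ \text{ or }\ e^g\equiv-D\}.$$
We group conjugate factors, and write $m_\lambda$ for their total exponent. Then $U\equiv D$ holds, for the appropriate sign of $c$, exactly when
\begin{equation}\label{lin}
\gamma+\sum_\lambda m_\lambda\ell_\lambda\equiv g\quad\text{for some }g\in\G,\qquad\text{where }\gamma=\log|c| .
\end{equation}

\begin{rem}{\em
The set $\G$ is nonempty exactly when the PIP holds. Its members differ only by constant multiples of $\pi i$ near the non-real points of $Z$. So it has just one member when $Z$ is real. The conditions at $\infty$ are part of Eq.\ (\ref{lin}), and they are linear whatever the relative degree.}
\end{rem}

\subsection{Existence of real and integer solutions}

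In this subsection the parameters are positive, as in \cite{FC}. If $d\le1$, then constants span $\J$ and there is nothing to solve. So let $L=d-1\ge1$, choose \emph{any} numbers $0<a_1<\dots<a_{2L}$, and put
$$f_j=\frac{s+a_{2j-1}}{s+a_{2j}},\qquad I_j=[a_{2j-1},a_{2j}],\qquad I=[a_1,a_{2L}].$$

\begin{theorem}\label{treal}{\em
Let $g\in\J$.
\begin{enumerate}
\item[(i)] There is exactly one real vector $(\gamma,m_1,\dots,m_L)$ with $\gamma+\sum_j m_j\log f_j\equiv g$.
\item[(ii)] There are integers $\hat m_j$, a real $\gamma'$, and $L'\le\lceil L/2\rceil$ pairs $t_i,t_i'\in I$ such that
$$V=e^{\gamma'}\prod_{j=1}^Lf_j^{\hat m_j}\prod_{i=1}^{L'}\frac{s+t_i}{s+t_i'}\equiv e^g,\qquad
\sum_j|\hat m_j|+L'\le\sum_j|m_j|+L .$$
\end{enumerate}}
\end{theorem}

\pf For a bounded measurable real function $\xi$ on $I$, define
$$G_\xi(s)=-\int_I\frac{\xi(t)}{s+t}\,dt,\qquad \mu_i(\xi)=\int_I\frac{t^i\,\xi(t)}{|b_+(-t)|}\,dt .$$
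The step function $\xi=\sum_j m_j1_{I_j}$ gives $G_\xi=\sum_j m_j\log f_j$.

Suppose that $\gamma+G_\xi\equiv0$, and let $h$ be a polynomial of degree less than $L$. The function $(\gamma+G_\xi)h/b_+$ is analytic off $-I$. At infinity it is $O(s^{-r+(d-2)-(d-r)})=O(s^{-2})$. Its integral along a contour in the left half plane surrounding $-I$ is therefore zero. By Cauchy's formula this says that $\int_I\xi(t)h(-t)/b_+(-t)\,dt=0$. Since $b_+(-t)$ has constant sign on $I$, we obtain
\begin{equation}\label{mom}
\mu_0(\xi)=\dots=\mu_{L-1}(\xi)=0 .
\end{equation}

A step function $\sum_j m_j1_{I_j}$ has at most $L-1$ sign changes, so some polynomial of degree less than $L$ has the sign of $m_j$ on each $I_j$ with $m_j\neq0$. Hence Eq.\ (\ref{mom}) forces all $m_j=0$. The linear map in (i) is thus injective between spaces of dimension $d$, which proves (i).

Conversely, Eq.\ (\ref{mom}) implies that $G_\xi\equiv$ constant. Indeed, by (i) there is a step function $\xi'$ as above with $G_{\xi-\xi'}\equiv$ constant. Then $\xi'$ also satisfies Eq.\ (\ref{mom}), so $\xi'=0$.

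We turn to (ii). Replacing $g$ by $-g$ and $V$ by $1/V$ if necessary, assume that at most $\lfloor L/2\rfloor$ of the $m_j$ are negative. Put $\hat m_j=\lfloor m_j\rfloor$, so that
$$\sum_j|\hat m_j|\le\sum_j|m_j|+\lfloor L/2\rfloor .$$
The function $\xi_0=\sum_j(m_j-\hat m_j)1_{I_j}$ takes values in $[0,1]$. The vectors $(\mu_0,\dots,\mu_L)$ of all functions with values in $[0,1]$ form a compact convex set. Among such functions having the same $\mu_0,\dots,\mu_{L-1}$ as $\xi_0$, choose $\xi_1$ with the least $\mu_L$.

Separate the convex set from the open ray that starts at the moment vector of $\xi_1$ and points in the negative $\mu_L$ direction. This gives a nonzero polynomial $h=\sum_{i\le L}h_it^i$, with $h_L\le0$, such that $\xi_1$ maximizes $\sum_i h_i\mu_i$. Hence $\xi_1$ is almost everywhere the indicator of $\{t\in I:h(t)>0\}$.

Between consecutive components of $\{h>0\}$ lie at least two roots of $h$, counted with multiplicity. If $\deg h=L$, there is another root to the right of the last component. In either case there are at most $\lceil L/2\rceil$ components. Each component in $I$, with endpoints $t_i,t_i'$, contributes $\log((s+t_i)/(s+t_i'))$ to $G_{\xi_1}$. Since $G_{\xi_1}-G_{\xi_0}\equiv$ constant, (ii) follows. $\blacksquare$

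\begin{rem}\label{rfin}{\em
Part (i) shows that $\rho(P)$ is finite under the PIP. For a SISO plant $P=N/D$, part (ii) with $g\in\G$ gives the strongly stabilizing controller $(\pm V-D)/N$. This is an RTI design for every relative degree, and the degree of $V$ exceeds $\sum|m_j|$ by at most $d-1$.}
\end{rem}

\subsection{Rounding the phase}

We now allow complex parameters. The following theorem does not involve the interpolation points.

\begin{theorem}\label{tround}{\em
For every real-power unit $U$ there are real Hurwitz polynomials $q$ and $p$, of degrees $k\le\kappa(U)$ and $k+n$, such that
$$F(s)=\frac{(s+1)^nU(s)\,q(s)}{p(s)}$$
has positive real part throughout the RHP.}
\end{theorem}

\pf We may assume $c>0$, since a sign can be absorbed in $p$. The phase of $(s+1)^nU$ at $s=i\omega$ is $\pi\theta(\omega)$, where
$$\theta(\omega)=\frac1\pi\sum_jm_j\arg(i\omega+\lambda_j).$$
Each argument increases from $-\pi/2$ to $\pi/2$. Hence $\theta(\pm\infty)=\pm n/2$, and
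\begin{equation}\label{var}
\int_{-\infty}^{\infty}\max(-\theta',0)\,d\omega\le\kappa(U).
\end{equation}
Conjugate symmetry makes $\theta$ odd. Its derivative is a nonzero rational function, so $\theta$ has finitely many intervals of monotonicity.

\emph{Step 1: choosing the levels.} For $t\in[0,1)$, let $k(t)$ count the points where $\theta\in t+\Z$ and $\theta'<0$. An interval on which $\theta$ falls by $\Delta$ contributes exactly $\Delta$ to $\int_0^1k(t)\,dt$. By Eq.\ (\ref{var}), $k(t)\le\kappa(U)$ on a set of positive measure. Fix $t$ in this set such that $t+\Z$ contains neither $\pm n/2$ nor a critical value of $\theta$, and put $k=k(t)$.

Exactly $n$ of the levels $t+\Z$ lie between $-n/2$ and $n/2$. So there are $k$ downward crossings and $k+n$ upward crossings. Thus $\sin\pi(\theta-t)$ has exactly $2k+n$ real zeros $\omega_l$, all simple, and it has nonzero limits at $\pm\infty$.

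\emph{Step 2: a complex multiplier.} Let $h(\omega)=\pm\prod_l(\omega-\omega_l)$, with the sign chosen so that $h\sin\pi(\theta-t)\ge0$. The polynomial $T_0=-ie^{-i\pi t}h$ satisfies
$$\RE\big(e^{i\pi\theta}T_0\big)=h\sin\pi(\theta-t)\ge0 .$$
Outside any neighbourhood of the points $\omega_l$, this is at least a positive multiple of $(1+|\omega|)^{2k+n}$.

Let $Q$ be the polynomial of degree less than $2k+n$ with $Q(\omega_l)=e^{-i\pi\theta(\omega_l)}$. Then $\RE(e^{i\pi\theta}Q)>0$ near the $\omega_l$. For small $\epsilon>0$, the polynomial $T_1=T_0+\epsilon Q$ therefore satisfies
\begin{equation}\label{pos}
\RE\big(e^{i\pi\theta(\omega)}T_1(\omega)\big)\ge\delta(1+|\omega|)^{2k+n}\qquad\text{for all real }\omega,
\end{equation}
with some $\delta>0$.

\emph{Step 3: a real multiplier.} Since $\theta$ is odd, $\overline{T_1(-\omega)}$ also satisfies Eq.\ (\ref{pos}). So does
$$T(i\omega):=T_1(\omega)+\overline{T_1(-\omega)} .$$
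The polynomial $T(s)$ so defined has real coefficients. By Eq.\ (\ref{pos}), its degree is exactly $2k+n$ and it has no root on the imaginary axis.

Let $T$ have $k'$ roots in the left half plane. As $\omega$ runs over the real line, the argument of $e^{i\pi\theta(\omega)}T(i\omega)$ changes by
$$\pi n+\pi k'-\pi(2k+n-k')=2\pi(k'-k).$$
This function has positive real part, so the change is at most $\pi$ in size. Hence $k'=k$. We can therefore write $T(s)=q(s)p(-s)$, with $q$ and $p$ real and Hurwitz, of degrees $k$ and $k+n$.

\emph{Step 4: positivity.} On the imaginary axis $p(-i\omega)=\overline{p(i\omega)}$, so
$$\RE F(i\omega)=\frac{|(1+i\omega)^nU(i\omega)|}{|p(i\omega)|^2}\,\RE\big(e^{i\pi\theta(\omega)}T(i\omega)\big).$$
The fraction is comparable to $(1+|\omega|)^{-2k-n}$. So $\RE F$ is bounded below on the axis by a positive constant. Since $F$ is analytic on the RHP, $\infty$ included, the minimum principle completes the proof. $\blacksquare$

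\begin{rem}{\em
The averaging in Step 1 is what avoids any loss. It needs an arbitrary shift $t$, and so it breaks conjugate symmetry. Symmetry is recovered in Step 3 because Eq.\ (\ref{pos}) is linear in the product $q(s)p(-s)$.}
\end{rem}

\subsection{Controllers of nearly least order}

We can now prove the main result.

\begin{theorem}\label{tmain}{\em
Let $P$ be a proper real rational matrix of McMillan degree $n\ge1$ that has the PIP. Then $\rho(P)$ is finite, and
$$\rho(P)\le\nu(P)\le\lfloor\rho(P)\rfloor+n-1 .$$
More precisely, each real-power unit $U\equiv D$ yields a stable stabilizing controller of order at most $\lfloor\kappa(U)\rfloor+n-1$.}
\end{theorem}

\pf Finiteness was noted in Remark \ref{rfin}.

For the lower bound, let $C$ be stable and stabilizing, of order $k$. By Eq.\ (\ref{cl}),
$$U=\frac{\varphi}{(s+1)^ny}=D\det(I+PC)$$
has the form (\ref{U}), with cost at most $k$. Near $Z$ the controller is analytic and every entry of $P$ is $\equiv0$. Hence $U\equiv D$, and $\rho(P)\le k$.

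For the upper bound, let $U\equiv D$, and suppose first that $d\ge1$. Take $p,q,F$ from Theorem \ref{tround}, and take $p_1/q_1\equiv F$ from Lemma \ref{lpick}. Put $\varphi_1=pp_1$ and $y_1=qq_1$. These are Hurwitz, and
$$\deg y_1\le\lfloor\kappa(U)\rfloor+d-1,\qquad\deg\varphi_1=\deg y_1+n,\qquad\frac{\varphi_1}{(s+1)^ny_1}\equiv U\equiv D .$$
The last relation says that $\varphi_1-\chi y_1$ is divisible by $b_+$ and has degree at most $n+\deg y_1-r$.

Now put $\varphi=b_-\varphi_1$, $y=b_-y_1$ and $k=\deg y$. Then $\varphi-\chi y=bR$ with $\deg R\le n+k-r-\deg b=k+e$. Since $\deg b_-=\beta-d$, we have
$$k\le\lfloor\kappa(U)\rfloor+\beta-1 .$$
Both $\beta$ and $e$ are at most $n$, so Lemma \ref{lctrl} gives the stated order.

Next let $d=0$, so that $b$ is Hurwitz and $r=0$. If $\beta<n$, apply Lemma \ref{lctrl} to $y=b$ and $\varphi=(s+1)^nb$. If $\beta=n$, apply it to $y=1$ and $\varphi=\chi+tb$, which is Hurwitz for large $t$. In both cases the order is at most $n-1$.

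Finally, there is a $U\equiv D$ with $\kappa(U)<\lfloor\rho(P)\rfloor+1$, and this gives the upper bound on $\nu(P)$. $\blacksquare$

\subsection{Computing the real order}

If $d=0$, then $\rho(P)=0$. Assume $d\ge1$ and the PIP. For $g\in\J$, let
\begin{equation}\label{primal}
\rho_g=\inf\Big\{\sum_\lambda\max(-m_\lambda,0):\ \sum_\lambda m_\lambda=n,\quad\gamma+\sum_\lambda m_\lambda\ell_\lambda\equiv g\Big\},
\end{equation}
where $\gamma$ is real and the sums are finite, over points with $\RE\lambda>0$. This is a convex program in $\gamma$ and the $m_\lambda$. By Eq.\ (\ref{lin}), $\rho(P)=\inf_{g\in\G}\rho_g$.

Since $|\IM\ell_\lambda|\le\pi$ on the RHP, we have $|\IM g(z)|\le\pi(n+2\rho_g)$ for $z\in Z$. So one feasible solution leaves only an explicit finite list of $g$'s to examine, and the infimum over $\G$ is a minimum.

\begin{rem}{\em
Restricting $\lambda$ to a finite grid makes Eq.\ (\ref{primal}) an ordinary linear program. Take increasing grids whose union is dense and which contain $1$ and the $a_j$ of Theorem \ref{treal}. Their optimal values decrease to $\rho_g$. To see this, move the $\lambda$'s of a feasible solution to nearby grid points, and remove the small residual using Theorem \ref{treal}(i).}
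\end{rem}

Lower bounds are certified by the dual program, which has $d$ free real variables.

\begin{theorem}\label{tdual}{\em
The number $\rho_g$ is the maximum of $-\Lambda(g)-n\eta$ over real numbers $\eta$ and linear functionals $\Lambda$ on $\J$ satisfying
\begin{equation}\label{dual}
\Lambda(1)=0,\qquad0\le\Lambda(\ell_\lambda)+\eta\le1\quad\text{whenever }\RE\lambda>0 .
\end{equation}}
\end{theorem}

\pf Let $\Psi(g,t)$ be the infimum in Eq.\ (\ref{primal}) with $n$ replaced by a real number $t$. It is finite by Theorem \ref{treal}(i) and the fact that $\ell_1=0$. It is also nonnegative and sublinear on $\J\times\mathbb R$. By the Hahn--Banach theorem, it is the pointwise maximum of the linear functionals $-\Lambda(g)-t\eta$ that lie below it.

Such a functional satisfies Eq.\ (\ref{dual}), because $\Psi(\pm1,0)=0$, $\Psi(\ell_\lambda,1)=0$ and $\Psi(-\ell_\lambda,-1)\le1$. Conversely, if Eq.\ (\ref{dual}) holds, then every feasible representation of $(g,t)$ satisfies
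$$-\Lambda(g)-t\eta=-\sum_\lambda m_\lambda\big(\Lambda(\ell_\lambda)+\eta\big)\le\sum_\lambda\max(-m_\lambda,0).\qquad\blacksquare$$

For two finite zeros the dual can be solved by hand. The resulting lower bounds are two-point estimates of the kind studied in \cite{BR}. Theorem \ref{tmain} shows that they are attained to within $n-1$.

\begin{theorem}\label{ttwo}{\em
Suppose that $P$ has the PIP, and that $Z$ has exactly two finite points, counted with multiplicity, both with positive real part. Let $r\ge0$ be arbitrary. Then $\rho(P)=\dist(\T,[0,n])$, where
$$\T=\begin{cases}
\left\{\dfrac{\log(\chi(z_2)/\chi(z_1))}{\log(z_2/z_1)}\right\}&\text{for real zeros }z_1<z_2,\\[3mm]
\left\{z\chi'(z)/\chi(z)\right\}&\text{for a double zero }z,\\[1mm]
(\arg\chi(z)+2\pi\Z)/\arg z&\text{for zeros }z,\bar z\text{ with }\IM z>0,\text{ if }r\ge1,\\[1mm]
(\arg\chi(z)+\pi\Z)/\arg z&\text{for zeros }z,\bar z\text{ with }\IM z>0,\text{ if }r=0.
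\end{cases}$$}
\end{theorem}

\pf For distinct real, double, and complex zeros respectively, define
$$\Lambda_0(f)=\frac{f(z_2)-f(z_1)}{\log(z_2/z_1)},\qquad zf'(z),\qquad\frac{\IM f(z)}{\arg z}.$$
In the first case write $z=z_1$. Every functional on $\J$ is a combination of $\Lambda_0(f)$, $\RE f(z)$, and the coefficients of $s^{-j}$, $0\le j<r$, in the expansion of $f$ at $\infty$.

Let $\lambda\to+\infty$ through real values. Then $\Lambda_0(\ell_\lambda)$ stays bounded, while $\RE\ell_\lambda(z)=\log\lambda+O(1)$. The coefficient of $s^{-j}$ in $\ell_\lambda$ is $\pm(\lambda^j-1)/j$ for $j\ge1$, and is zero for $j=0$. The boundedness required by Eq.\ (\ref{dual}) thus excludes $\RE f(z)$ and the coefficients with $j\ge1$. The condition $\Lambda(1)=0$ then excludes $j=0$. So $\Lambda=u\Lambda_0$ for some real $u$.

Put $\psi(\lambda)=\Lambda_0(\ell_\lambda+\log(s+1))$. In the three cases this equals
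$$\frac{\log|(z_2+\lambda)/(z_1+\lambda)|}{\log(z_2/z_1)},\qquad\RE\frac z{z+\lambda},\qquad\frac{\arg(z^2+2z\RE\lambda+|\lambda|^2)}{2\arg z}.$$
Each lies in $(0,1)$, and each tends to $1$ and to $0$ as real $\lambda$ tends to $0$ and to $\infty$.

Set $v_0=\eta-u\Lambda_0(\log(s+1))$ and $v_1=u+v_0$. Equation (\ref{dual}) now says just that $v_0,v_1\in[0,1]$. With $\tau=\Lambda_0(g+n\log(s+1))$, the objective is $-v_1\tau+v_0(\tau-n)$, whose maximum is $\dist(\tau,[0,n])$.

Finally, $g+n\log(s+1)$ is a local logarithm of $\pm\chi$, and the sign must be $+$ when $r\ge1$ because $D(\infty)=1$. Hence $\tau$ runs through $\T$ as $g$ runs through $\G$. $\blacksquare$

\subsection{The bounds cannot be improved}

\begin{theorem}\label{tsharp}{\em
Let $n\ge2$, and let $t>0$ be a non-integer. Among SISO plants of order $n$ with $\rho(P)=t$, there is one with $\nu(P)=\lceil t\rceil$, and there is one with $\nu(P)=\lfloor t\rfloor+n-1$.}
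\end{theorem}

\pf Both plants will be $P=(s-1)^2/\chi$, where $\chi$ is monic of degree $n$, $\chi(1)>0$ and $\chi'(1)/\chi(1)=-t$. Such a plant has the PIP, and $\rho(P)=t$ by Theorem \ref{ttwo}.

For the first plant, put $k=\lceil t\rceil$, $\epsilon=(k-t)/(n+k+t)$, and
$$W(s)=\frac{(s+1/\epsilon)^{n+k}}{(s+\epsilon)^k}.$$
Then $W'(1)/W(1)=-t$. Let $\chi$ be the polynomial part of $W$, plus the linear Taylor polynomial at $s=1$ of the remainder. The controller $C=(W-\chi)/(s-1)^2$ is proper and stable, of order $k$. Its closed-loop polynomial is $(s+1/\epsilon)^{n+k}$. So $\nu(P)=\lceil t\rceil$.

For the second plant, take
$$\chi=s^{n-2}(s-1)^2+\delta\,(1-t(s-1)),\qquad\delta>0 .$$
Suppose that, along a sequence $\delta\to0$, there are strongly stabilizing controllers $x/y$ of a fixed order $k$. Normalize them by $y(1)=1$. From $\varphi=\chi y+(s-1)^2x$ we get
$$\varphi(1)=\delta,\qquad\varphi'(1)=\delta\,(y'(1)-t).$$
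The Hurwitz polynomials $y$ and $\varphi/\delta$ have positive coefficients with sum one. Hence $y'(1)>t$ and $\varphi\to0$. Along a subsequence, $y\to y_0$, where $y_0$ has nonnegative coefficients with sum one and $y_0'(1)\ge t$.

Now $\deg(\varphi-\chi y)\le k+2$. In the limit, $s^{n-2}(s-1)^2y_0$ has degree at most $k+2$. Therefore
$$t\le y_0'(1)\le\deg y_0\le k+2-n .$$
As $t$ is not an integer, $k\ge\lfloor t\rfloor+n-1$. So $\nu(P)\ge\lfloor t\rfloor+n-1$ for all small $\delta$, and Theorem \ref{tmain} gives equality. $\blacksquare$

\section{Examples}

\begin{ex}{\em \emph{Four plants from \cite{FC}.}
Table \ref{tab} applies Theorems \ref{tmain} and \ref{ttwo} to the four worked designs of that paper that have two finite RHP zeros.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{2.2}
\begin{tabular}{|c|c|c|c|}
\hline
Plant&Degree of $U$ in \cite{FC}&$\rho(P)$&Range for $\nu(P)$\\ \hline
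$\dfrac{(s^2-3s+7)(s+3)}{(s^2+4s+8)(s-2)(s-3)}$&11&$\approx1.06$&2 to 4\\
$\dfrac{s^2-2s+5}{(s-2.5)(s^2+2s+5)}$&5&0&0 to 2\\
$\dfrac{(s-2)^2}{(s+6)(s-3)(s-4)}$&14&$11/4$&3 to 4\\
$\dfrac{(s-5)(s-2)}{(s-3)(s-4)(s+2.5)(s+1.5)}$&10&0&0 to 3\\[2mm] \hline
\end{tabular}
\caption{Bounds on the least order of a stable stabilizing controller.}
\label{tab}
\end{table}

The third plant is that of Example \ref{exmot}, and its minimum order is exactly 4. Indeed, suppose that $y$ is monic of degree 3. Then $\varphi$ is monic of degree 6, and $\varphi(2)=16y(2)$. In Eq.\ (\ref{mot}), each $\mu$-term must exceed $3/8$ and each $\lambda$-term must be less than $1/8$. The first fact gives $|2+\mu_j|<8/3$, so $\varphi(2)<304$. The second gives $|2+\lambda_j|>4$, so $\varphi(2)>4096$. This is a contradiction. $\blacksquare$}
\end{ex}

\begin{ex}{\em \emph{Complex zeros close to the real axis.}
This is the mechanism of unbounded order described in \cite{SS}. Consider
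$$P_\epsilon(s)=\frac{(s-1)^2+\epsilon^2}{(s-2)(s+1)^2}.$$
For small $\epsilon>0$, Theorem \ref{ttwo} gives
$$\rho(P_\epsilon)=\frac{\pi+2\arctan(\epsilon/2)}{\arctan\epsilon}-4 .$$
Hence $\nu(P_\epsilon)=\pi/\epsilon+O(1)$. For $\epsilon=0.01$ we find $\rho\approx311.17$, so the minimum order is either 312 or 313. $\blacksquare$}
\end{ex}

\begin{ex}\label{exexp}{\em \emph{Real parameters can be exponentially wasteful.}
Let $n\ge2$, $w=(s-1)/(s+1)$, and
$$P=\frac{w^n}{1+\frac32w^{n-1}},\qquad C=\frac{\frac98w^{n-2}}{1-\frac34w^{n-1}}.$$
The controller is stable and has order $n-1$. It stabilizes $P$, because
$$\big(1+\tfrac32w^{n-1}\big)(1+PC)=\frac{1+\frac34w^{n-1}}{1-\frac34w^{n-1}} .$$

Now take a strongly stabilizing controller of order $k$ whose own poles and closed-loop poles are all real. Its unit is a constant times $\prod_j(1-x_jw)^{m_j}$, with $x_j\in(-1,1)$, $\sum m_j=n$ and $\sum|m_j|\le n+2k$. Comparing logarithms modulo $w^n$ gives
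$$\sum_jm_jx_j^l=0\quad(1\le l\le n-2),\qquad\sum_jm_jx_j^{n-1}=-\tfrac32(n-1).$$
The Chebyshev polynomial of degree $n-1$ has leading coefficient $2^{n-2}$ and is bounded by one on $[-1,1]$. Summing its values at the $x_j$ with weights $m_j$ yields $n+2k\ge\frac32(n-1)2^{n-2}-n$. Thus
$$k\ge3(n-1)2^{n-4}-n,$$
although order $n-1$ is enough when complex poles are allowed. $\blacksquare$}
\end{ex}

\section{Conclusions}

For any proper real rational plant of order $n\ge1$ with the PIP, the least order of a stable stabilizing controller is within $n-1$ of the optimum of a problem with real exponents. No sharper statement holds in terms of these two numbers when $n\ge2$ and that optimum is not an integer. The unbounded growth of controller order is thus fully visible in the relaxed problem, and requiring integer exponents adds only a bounded amount. The passage from real to integer exponents is constructive: it uses a count of phase crossings, one polynomial factorization, and one Nevanlinna--Pick problem.

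Two questions are not addressed here. We give no bound on stability margins or on the size of the controller coefficients, and these may be poor near the minimum order. We also make no claim of polynomial running time, since the number of logarithm branches to be examined may grow quickly with the number of complex zeros.

\appendix
\section{Proof of Lemma \ref{lctrl} for multivariable plants}\label{app}

Multiply $\varphi$, $y$ and $R$ by a common power of $s+1$, so that $k\ge e-1$. We must find a controller of order at most $k$. Below, the degree of a polynomial vector or matrix is the largest degree of its entries.

\subsection{A preliminary constant gain}

We use the following result \cite{BP,DW}. If $(A,B,H)$ is controllable and observable, then $A-BKH$ is cyclic for almost every real matrix $K$.

The map $K\mapsto K(I+P(\infty)K)^{-1}$ is a local diffeomorphism at zero. So we can choose $K$ such that $c_K=\det(I+P(\infty)K)\neq0$ and $P_K=(I+PK)^{-1}P$ has a cyclic minimal realization of order $n$. Its characteristic polynomial
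$$\chi_K=\chi\det(I+PK)/c_K$$
is then the least common denominator of its entries.

Since $P=(I-P_KK)^{-1}P_K$, the two plants have the same blocking zeros with the same multiplicities. The polynomial $c_K\chi_K-\chi$ is divisible by $b$ and has degree at most $n-r$. So the pair $(y,\varphi/c_K)$ satisfies the hypotheses of the lemma for $P_K$. Moreover,
$$\det(I+P(K+C))=\det(I+PK)\det(I+P_KC).$$
Thus, if $C$ strongly stabilizes $P_K$, then $K+C$ strongly stabilizes $P$ and has the same order.

We may therefore assume that $\chi$ is the least common denominator of the entries of $P$. The matrix $M=\chi P/b$ then has degree $e$, and its entries have no common root.

\subsection{A controller of rank at most one}

We need an elementary fact.

\medskip
\noindent$(*)$ \emph{Let $f$ be a real polynomial vector of degree $e'$ whose entries have no common root. If $k'\ge\max(e'-1,0)$ and $R'$ is a real polynomial with $\deg R'\le k'+e'$, then $x^Tf=R'$ for some real polynomial vector $x$ of degree at most $k'$.}
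\medskip

To prove it, number the entries so that $\deg f_1=e'$, and take any polynomial solution. Reduce each $x_i$, $i\ge2$, modulo $f_1$, and absorb the change in $x_1$. Then $\deg x_i\le e'-1$ for $i\ge2$. So $\deg(x_1f_1)\le k'+e'$, as required.

We claim that there are real polynomial vectors $u,x$ with
\begin{equation}\label{rank1}
x^TMu=R,\qquad\deg u+\deg x\le k .
\end{equation}

Suppose first that $M$ has normal rank at least two, and let it have $m$ columns. Let $M(\infty)\ne0$ denote the coefficient of $s^e$. Consider the algebraic set of pairs $(s,u)$, with $s$ on the Riemann sphere and $u\in\mathbb C^m$, such that $M(s)u=0$. Its fibres over $s$ have dimension at most $m-2$, except for finitely many fibres of dimension $m-1$. So it has dimension at most $m-1$, and its projection to $\mathbb C^m$ lies in a proper algebraic subset. Choose a constant real $u$ outside that subset. Then $Mu$ has degree $e$ and its entries have no common root, and $(*)$ gives $x$.

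Suppose next that $M$ has normal rank one. Then $M=fg^T$, where $f$ and $g$ are real polynomial vectors, each without a common root, whose degrees satisfy $e_1+e_2=e$. By symmetry assume $e_1\le e_2$. Then $k-e_1\ge\max(e_2-1,0)$. A real polynomial has a real factor of every even degree up to its own degree. So we can write $R=R_1R_2$ with
$$\deg R_1\le2e_1,\qquad\deg R_2\le(k-e_1)+e_2 ,$$
taking $R_2=1$ if $\deg R\le2e_1$. By $(*)$ we can solve $x^Tf=R_1$ with $\deg x\le e_1$, and $g^Tu=R_2$ with $\deg u\le k-e_1$. This proves Eq.\ (\ref{rank1}).

Finally, put $C=ux^T/y$. This is proper and has rank at most one. Its minors of order two or more vanish, so its characteristic polynomial $\tilde y$ divides $y$. It is therefore stable, of order at most $k$. Also,
$$\det(I+PC)=1+\frac{x^TPu}{y}=1+\frac{bR}{\chi y}=\frac{\varphi}{\chi y}.$$
The closed-loop polynomial is $\varphi\tilde y/y$. It has degree $n+\deg\tilde y$, and its roots are among those of $\varphi$. Hence $C$ stabilizes $P$. $\blacksquare$

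\end{document}
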